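# A Short Proof of the Convergence of Bisection for the $p$-Norm Proximal Operator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Moharrer, Gao, Wang, Bento, and Ioannidis compute graph distances in parallel using a bisection algorithm for the proximal operator of the $p$-norm. Their main theorem bounds the error of this algorithm by $\|\hat{\boldsymbol w}\|_q^{1/(p-1)}\|\hat{\boldsymbol w}\|_p\,\varepsilon$, where $\hat{\boldsymbol w}$ is the normalized input, $q$ is the exponent conjugate to $p$, and $\varepsilon$ is the tolerance. We give a short, self-contained proof. Subtracting the optimality equation from the equation defining an iterate shows that the iterate lies, coordinatewise, between the optimum and a multiple of the optimum. This one observation both justifies the bisection and bounds its error. It also removes the factor $\|\hat{\boldsymbol w}\|_q^{1/(p-1)}$, leaving a bound whose constant is optimal.**

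***Index Terms*—Proximal Operators, Bisection, Error Bounds, Distributed Optimization**

## I. Introduction

Many distributed optimization methods require an objective that is a sum of local terms. For $p>1$, the $p$-norm does not have this form. Moharrer et al. [1] face this obstacle when computing distances between large graphs, and use the Alternating Direction Method of Multipliers (ADMM) to confine it to the proximal problem

$$\min_{\boldsymbol x\in\mathbb R^d}\ \|\boldsymbol x\|_p+\tfrac{\rho}{2}\|\boldsymbol x-\boldsymbol w\|_2^2. \tag{1}$$

They solve Prob. (1) with a parallel version of a bisection method of Liu and Ye [2]. The same subroutine has since been used in robust regression [3].

The main theorem of [1], Theorem IV.3 there, is an error bound for this subroutine. Any proof must show that the bisection moves towards the right scalar, and that an accurate scalar gives an accurate vector. In [1], these are separate arguments, spread over six lemmas. The first inverts an implicitly defined function, expands a residual at zero, and tracks a root through the intermediate value theorem. The second obtains Lipschitz constants from concavity, which in turn comes from a second derivative of the inverse.

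We replace both arguments by a direct comparison of each iterate with the optimum. This has three benefits:

- The proof needs only the first-order optimality condition and one subtraction. It uses no continuity, differentiability, or concavity of the implicitly defined function.
- The root characterization of the optimum [1, Thm. IV.2], on which the earlier proof relies, becomes a by-product.
- The bound improves by a factor that can be exponentially large in $1/(p-1)$.

Sec. II discusses earlier work, and Sec. III describes the algorithm. Sec. IV states the theorem, Sec. V draws its consequence for parallel cost, and Sec. VI concludes. The entire proof is in Appendix A, while Appendix B shows tightness.

## II. Related Work

**Proximal Operators.** Liu and Ye [2] reduce Prob. (1) to nested scalar root finding, which they analyze with the inverse function and intermediate value theorems. Our Lemma A.1, the optimality condition, is theirs [2, Thm. 1 and Lemma 2], and we reprove it by essentially their argument. The form of the algorithm studied here and the bound on its vector error are due to Moharrer et al. [1]. Theirs is the closest work to ours, and contains the only earlier proof of that bound that we know of.

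**Projections on Norm Balls.** Prob. (1) is dual to projection on a $q$-norm ball. Won, Lange, and Xu [4] compute such projections through a scalar Lagrange multiplier, for which they analyze Newton's method. They also observe that bisection applies, because the norm of the candidate projection is monotone in the multiplier. Under duality, their multiplier is the scalar $s$ below, so this gives another justification of the bisection test. Bounding the vector error by that route requires a further estimate.

**Monotonicity and Scaling.** Comparing a point with multiples of a fixed point is a classical device for order-preserving maps; see Thompson [5] and Yates [6]. Inequality (9) below can also be viewed as an instance of the standard estimate for the dependence of a resolvent on its parameter, which follows from the resolvent identity [7]. We invoke none of these results. Our contribution is to observe that one elementary comparison of this kind gives the whole convergence theorem.

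## III. Technical Preliminary

### A. Notation and the Normalized Problem

Throughout, $1<p<\infty$, $q=p/(p-1)$, $\rho>0$, and $[d]=\{1,\dots,d\}$. We use Hölder's inequality in its sharp form, $\|\boldsymbol y\|_q=\max\{\boldsymbol y^\top\boldsymbol v:\|\boldsymbol v\|_p\le1\}$.

Given $\boldsymbol w\in\mathbb R^d$, set $\hat w_i=\rho|w_i|$ and

$$F(\boldsymbol v)=\|\boldsymbol v\|_p+\tfrac12\|\boldsymbol v-\hat{\boldsymbol w}\|_2^2 .$$

Being continuous, coercive, and strictly convex, $F$ has a unique minimizer $\hat{\boldsymbol u}$ over $\mathbb R^d$. Replacing coordinates by their absolute values does not increase $F$, so $\hat{\boldsymbol u}\ge\boldsymbol 0$. Thus $\hat{\boldsymbol u}$ is also the minimizer over $\mathbb R^d_+$, which is how it is defined in [1].

Choose $\sigma_i\in\{-1,1\}$ with $w_i=\sigma_i|w_i|$. The substitution $x_i=\sigma_iv_i/\rho$ turns the objective of Prob. (1) into $F(\boldsymbol v)/\rho$. Hence the solution $\boldsymbol x^*$ of Prob. (1) is given by $x_i^*=\sigma_i\hat u_i/\rho$.

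### B. The Bisection Algorithm

For $s>0$, let $u_i(s)$ be the unique solution $u_i\ge0$ of

$$u_i+(u_i/s)^{p-1}=\hat w_i. \tag{2}$$

This is well defined, since the left side is continuous in $u_i$ and increases strictly from $0$ to $\infty$.

In [1], this number is $0$ if $\hat w_i=0$, and is otherwise written as $\hat w_i\,g(\alpha)$, where $\alpha=s\,\hat w_i^{(2-p)/(p-1)}$ and $g(\alpha)$ is the root $x\ge 0$ of $x+(x/\alpha)^{p-1}=1$. Multiplying the last equation by $\hat w_i$ gives (2) with $u_i=\hat w_ix$, so the two definitions agree. Algorithm 3 of [1] therefore reads as follows.

> **Algorithm 1** (input: $\boldsymbol w$, $p$, $\rho$, and $\varepsilon>0$)
>
> 1. Set $\boldsymbol u\leftarrow\boldsymbol 0$. If $\|\hat{\boldsymbol w}\|_q\le1$, go to Step 4.
> 2. Set $[s_L,s_U]\leftarrow[0,\|\hat{\boldsymbol w}\|_p]$.
> 3. Repeat $K$ times:
>    - Set $s\leftarrow(s_L+s_U)/2$ and $\boldsymbol u\leftarrow\boldsymbol u(s)$.
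>    - If $\|\boldsymbol u\|_p<s$, set $s_U\leftarrow s$. Otherwise, set $s_L\leftarrow s$.
> 4. Return $\boldsymbol x$, where $x_i=\sigma_iu_i/\rho$.

Here $K$ is the count $\log_2\lceil1/\varepsilon\rceil$ of [1], rounded up to an integer, so that $2^{-K}\le\varepsilon$. This rounding is implicit in [1, Eq. (30)], and Appendix B shows that it is needed. As in [1], the analysis assumes that $\boldsymbol u(s)$ is evaluated exactly.

## IV. Main Results

**Theorem IV.1.** *Let $\boldsymbol u$ be the final iterate of Alg. 1. If $\|\hat{\boldsymbol w}\|_q\le1$, then $\boldsymbol u=\hat{\boldsymbol u}=\boldsymbol 0$. Otherwise,*

$$\|\boldsymbol u-\hat{\boldsymbol u}\|_p\le2^{-K}\|\hat{\boldsymbol w}\|_p\le\|\hat{\boldsymbol w}\|_p\,\varepsilon. \tag{3}$$

*In particular, for every input,*

$$\|\boldsymbol u-\hat{\boldsymbol u}\|_p\le\|\hat{\boldsymbol w}\|_q^{1/(p-1)}\,\|\hat{\boldsymbol w}\|_p\,\varepsilon. \tag{4}$$

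Inequality (4) is Theorem IV.3 of [1]. For no value of $p$ can the right side of (3) be multiplied by a constant less than one (Appendix B).

The idea of the proof is as follows. The scalar $s$ is a guess for $s^*=\|\hat{\boldsymbol u}\|_p$. If the guess is off by a factor $r=s/s^*$, then each coordinate of $\boldsymbol u(s)$ is off by a factor between $1$ and $r$. Consequently, $\|\boldsymbol u(s)\|_p$ falls between $s^*$ and $s$, which tells the algorithm which way to move. For the same reason, $\boldsymbol u(s)$ is within $|r-1|\,s^*=|s-s^*|$ of the optimum.

## V. Parallel Complexity

When the coordinates are stored on different processors, an iteration costs one broadcast of $s$, one map to solve (2), and one reduce to compute the norm [1]. Undoing the normalization in Theorem IV.1 gives

$$\|\boldsymbol x-\boldsymbol x^*\|_p\le2^{-K}\|\boldsymbol w\|_p. \tag{5}$$

The number of iterations that guarantees a given accuracy relative to $\|\boldsymbol w\|_p$ is thus independent of $p$, $\rho$, and $d$. When $\rho\|\boldsymbol w\|_q>1$, certifying the same accuracy through (4) takes $(p-1)^{-1}\log_2(\rho\|\boldsymbol w\|_q)$ more iterations, up to rounding. For $p=1.1$ and $\rho\|\boldsymbol w\|_q=2^{10}$, the difference is 100 iterations per call.

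## VI. Conclusions

The convergence theorem of [1] follows from the fact that the iterates and the optimum solve the same coordinate equations at different scales. Comparing the two directly shortens the proof and gives a sharp constant. A natural next step is to use (5) to choose the tolerances of the enclosing ADMM loops.

## Appendix A: Proof of Theorem IV.1

We deduce the theorem from two lemmas, whose proofs follow it.

### A. Proof of the Theorem

Let $s^*=\|\hat{\boldsymbol u}\|_p$.

**Lemma A.1** (Liu and Ye [2]). *We have $\hat{\boldsymbol u}=\boldsymbol 0$ if and only if $\|\hat{\boldsymbol w}\|_q\le1$. If $\hat{\boldsymbol u}\ne\boldsymbol 0$, then*

$$\hat u_i+(\hat u_i/s^*)^{p-1}=\hat w_i\quad\text{for all } i\in[d]. \tag{6}$$

This settles the case $\|\hat{\boldsymbol w}\|_q\le1$. Assume now that $\|\hat{\boldsymbol w}\|_q>1$. Then $\hat{\boldsymbol u}\neq\boldsymbol 0$, and (6) gives $\boldsymbol 0\le\hat{\boldsymbol u}\le\hat{\boldsymbol w}$, so

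$$0<s^*\le\|\hat{\boldsymbol w}\|_p. \tag{7}$$

**Lemma A.2.** *If $\hat{\boldsymbol u}\ne\boldsymbol 0$, then for every $s>0$,*

$$\|\boldsymbol u(s)\|_p<s\iff s^*<s, \tag{8}$$

$$\|\boldsymbol u(s)-\hat{\boldsymbol u}\|_p\le|s-s^*|. \tag{9}$$

The interval $[s_L,s_U]$ contains $s^*$ initially by (7), and after each update by (8). After $K\ge1$ iterations, it has length $2^{-K}\|\hat{\boldsymbol w}\|_p$, and the last $s$ is one of its endpoints. By (9),

$$\|\boldsymbol u-\hat{\boldsymbol u}\|_p\le|s-s^*|\le2^{-K}\|\hat{\boldsymbol w}\|_p .$$

If $K=0$, then $\boldsymbol u=\boldsymbol 0$ and the required bound is (7). This proves (3), and (4) follows because $\|\hat{\boldsymbol w}\|_q>1$. □

### B. Proof of Lemma A.1

For $t>0$ and $\boldsymbol v\in\mathbb R^d$,

$$\frac{F(t\boldsymbol v)-F(\boldsymbol 0)}{t}=\|\boldsymbol v\|_p-\hat{\boldsymbol w}^\top\boldsymbol v+\frac t2\|\boldsymbol v\|_2^2 .$$

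The origin minimizes $F$ exactly when this is nonnegative for all $t$ and $\boldsymbol v$. As $t$ can be arbitrarily small, this holds exactly when $\hat{\boldsymbol w}^\top\boldsymbol v\le\|\boldsymbol v\|_p$ for all $\boldsymbol v$, that is, when $\|\hat{\boldsymbol w}\|_q\le1$. If $\hat{\boldsymbol u}\ne\boldsymbol 0$, then $F$ is differentiable at $\hat{\boldsymbol u}$ because $p>1$, and (6) is the equation $\nabla F(\hat{\boldsymbol u})=\boldsymbol 0$. □

### C. Proof of Lemma A.2

Write $\boldsymbol u=\boldsymbol u(s)$ and $r=s/s^*$. Subtracting (6) from (2) gives

$$u_i-\hat u_i=\frac{(r\hat u_i)^{p-1}-u_i^{\,p-1}}{s^{p-1}} .$$

So $u_i-\hat u_i$ and $r\hat u_i-u_i$ are both positive, both negative, or both zero. In other words,

$$u_i\text{ lies strictly between }\hat u_i\text{ and }r\hat u_i,\text{ unless all three are equal.}$$

Hence $|u_i-\hat u_i|\le|r-1|\,\hat u_i$, and taking $p$-norms gives (9).

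If $s=s^*$, then $\boldsymbol u=\hat{\boldsymbol u}$ and $\|\boldsymbol u\|_p=s$. If $s\ne s^*$, the strict alternative holds wherever $\hat u_i>0$, and so for at least one $i$. Summing $p$-th powers then places $\|\boldsymbol u\|_p$ strictly between $\|\hat{\boldsymbol u}\|_p=s^*$ and $\|r\hat{\boldsymbol u}\|_p=s$. In both cases, (8) holds. □

*Remark.* The last paragraph shows that $s^*$ is the only positive root of $\|\boldsymbol u(s)\|_p=s$, and that $\boldsymbol u(s^*)=\hat{\boldsymbol u}$. Together with Lemma A.1 and (7), this is Theorem IV.2 of [1].

## Appendix B: Tightness of the Bound

Fix $p>1$. For $K\ge1$, take $d=1$, $\rho=1$, and $w=1+4^{-K}$. By (6), $\hat u=s^*=4^{-K}$. Since $2^{-k}\hat w>s^*$ for all $k\le K$, each of the first $K$ iterations lowers $s_U$, and the last of them uses $s=2^{-K}\hat w<1$. By (8), its iterate satisfies $u<s$, so (2) gives $(u/s)^{p-1}=\hat w-u>1-s$. Therefore

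$$\frac{u-\hat u}{2^{-K}\hat w}\ \ge\ (1-s)^{1/(p-1)}-2^{-K}\ \longrightarrow\ 1\qquad\text{as }K\to\infty .$$

Taking $\varepsilon=2^{-K}$ shows that the constant in (3) is optimal.

Now take $\varepsilon=1/(2^{K+1}-1)$ instead. Rounding $\log_2\lceil1/\varepsilon\rceil$ down would give $K$ iterations and an error of $(2+o(1))\varepsilon$, whereas the right side of (4) is $(1+o(1))\varepsilon$. Thus even (4) requires the count to be rounded up. □
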